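# A Short Proof of Györfi's Theorem on Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $A$ be a bounded, symmetric, positive operator with bounded inverse on a Hilbert space. Györfi (1980) proved that the iteration $x_n=x_{n-1}-\frac1n(A_nx_{n-1}-y_n)$ converges to $A^{-1}y$ if the arithmetic means of $A_n$ and $y_n$ converge in norm to $A$ and $y$, and those of $\|A_n\|^2$ have a finite limit. We derive this from one substitution and one telescoping sum. In place of the last hypothesis, the argument needs only that the means of $\|A_n\|$ are bounded.

## Introduction: Linear Regression

Let $(\xi_n,\eta_n)$, $n=1,2,\dots$, be pairs of random vectors in $R^d$. Their dependence is restricted only by the requirement that

$$\frac1n\sum_{i=1}^n\xi_i\xi_i^T\to A,\qquad \frac1n\sum_{i=1}^n\eta_i\to y\qquad\text{a.s.}\tag{1}$$

This holds, for example, for a stationary ergodic sample with $\mathbb E\|\xi_1\|^2$ and $\mathbb E\|\eta_1\|$ finite. The Robbins–Monro procedure for the normal equation $Ax=y$ starts from any $x_0$ and sets

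$$x_n=x_{n-1}-\frac1n\left(\xi_n\xi_n^Tx_{n-1}-\eta_n\right).\tag{2}$$

**Proposition.** *If* (1) *holds and $A$ is invertible, then the sequence* (2) *converges to $A^{-1}y$ a.s.*

Györfi (1980) obtained this under the further assumption that the means of $\|\xi_n\|^4$ converge a.s. The form above is also known; see Kouritzin (1996). It follows by applying Theorem 1 below to each sample path with $A_n=\xi_n\xi_n^T$. Indeed, $\|A_n\|=\operatorname{tr}A_n$, so the means of $\|A_n\|$ converge by (1).

## Main Result

Let $H$ be a real Hilbert space, let $y,y_1,y_2,\dots\in H$, and let $A,A_1,A_2,\dots$ be bounded linear operators on $H$. The $A_n$ need not be symmetric or positive.

**Theorem 1.** *Let $A$ be symmetric and positive, with a bounded inverse. Suppose that*

$$\Big\|\frac1n\sum_{i=1}^ny_i-y\Big\|\to0,\tag{3}$$

$$\Big\|\frac1n\sum_{i=1}^nA_i-A\Big\|\to0,\tag{4}$$

$$\sup_n\frac1n\sum_{i=1}^n\|A_i\|<\infty.\tag{5}$$

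*Then, for every $x_0\in H$, the sequence*

$$x_n=x_{n-1}-\frac1n(A_nx_{n-1}-y_n)\tag{6}$$

*converges in norm to $A^{-1}y$.*

Theorem 1 of Györfi (1980) assumes, instead of (5), that $\frac1n\sum_{i=1}^n\|A_i\|^2$ converges. Since $\|A_i\|\le1+\|A_i\|^2$, his theorem is contained in the one above. The case $\|A_i\|\le1$ goes back to Fritz (1974). The sufficiency of (5) is also known: Walk and Zsidó (1989) established it in Banach space. Our contribution to Theorem 1 is the proof.

Györfi solves (6) in terms of products of the operators $I-A_i/i$. He bounds these products by an induction involving adjoints and weighted second moments, and uses Toeplitz theorems. In finite dimension, Kouritzin (1996) treats symmetric positive semidefinite $A_n$, and Kouritzin and Sadeghi (2015) obtain rates for the gains $n^{-\chi}$, $0<\chi<1$. Liu, Chen and Zhang (2025) treat nonlinear recursions in $R^d$ with Markovian noise satisfying a law of large numbers, by rescaling, compactness and a limiting differential equation. (The papers of Walk and Zsidó and of Kouritzin are cited for their results; their texts were not available to us for a comparison of proofs.)

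The proof below needs no estimate of the products of the $I-A_i/i$, no division of time into blocks, and no differential equation. After reducing to $y=0$, we replace $x_n$ by

$$z_n=(I+D_n)(x_n-s_n),$$

where $s_n$ and $D_n$ are the errors of the means in (3) and (4). This cancels both noises, and a single summation then gives an inequality that yields boundedness as well as convergence.

The ingredients have familiar ancestors. The reduction to $y=0$ is as in Györfi's paper. Subtracting the averaged noise is a standard device, used recently by Chandak (2026). The factor $I+D_n$ is a discrete form of the near-identity transformation of averaging theory (Bogoliubov and Mitropolsky (1961)); compare the perturbed state method in Kushner and Yin (2003). Measuring errors against the size of the iterates is in the spirit of Borkar and Meyn (2000).

Theorem 1 also applies to iterations with operator gains, under one more condition.

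**Theorem 2.** *Assume* (3), (4), (5) *and*

$$\sup_n\frac1n\sum_{i=1}^n\|y_i\|<\infty.\tag{7}$$

*Let $c_1,c_2>0$, and let bounded operators $U_n$ converge in norm to $U$. If $A$ and $U$ have bounded inverses and $UA$ is symmetric and positive, then every sequence satisfying*

$$x_n=x_{n-1}-\frac{c_1}{c_2+n-1}U_n(A_nx_{n-1}-y_n)\tag{8}$$

*converges to $A^{-1}y$.*

To see this, put $V_n=\frac{c_1n}{c_2+n-1}U_n$, so that $V_n\to V=c_1U$. Then (8) is (6) with the data $V_nA_n$ and $V_ny_n$. By (9) below, with $\varepsilon_n=\|V_n-V\|$, their means tend to $VA$ and $Vy$. The means of $\|V_nA_n\|$ are bounded, so Theorem 1 gives the limit $(VA)^{-1}Vy=A^{-1}y$.

Györfi's Theorem 2 is stated without (7), but this condition cannot simply be omitted. Take $H=R$, $A_n=A=U=c_1=c_2=1$, and

$$y_n=(-1)^n\sqrt n,\qquad U_n=1+\frac{(-1)^n}{\sqrt n}.$$

Then (3) holds with $y=0$. However, $U_nA_n\to1$ and $U_ny_n=y_n+1$, so by Theorem 1 the sequence (8) tends to $1$. Theorem 1 itself requires no condition like (7).

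## Proofs

We use one elementary fact about means. For nonnegative numbers $a_k$ and $\varepsilon_k$,

$$K=\sup_n\frac1n\sum_{k=1}^na_k<\infty\ \text{ and }\ \varepsilon_k\to0\quad\text{imply}\quad\frac1n\sum_{k=1}^n\varepsilon_ka_k\to0.\tag{9}$$

Indeed, for every $j$ the upper limit of the last mean is at most $K\sup_{k>j}\varepsilon_k$.

*Proof of Theorem 1.* The spectrum of the symmetric operator $A$ lies in $[m,N]$ for some $0<m\le1$ and some positive integer $N$. Hence

$$\|nI-A\|\le n-m\qquad(n\ge N).\tag{10}$$

Replacing $x_n$ by $x_n-A^{-1}y$ and $y_n$ by $y_n-A_nA^{-1}y$ preserves (6), and the new $y_n$ have means tending to $0$. So we may assume that $y=0$. Put $s_0=0$, $D_0=0$ and

$$s_n=\frac1n\sum_{i=1}^ny_i,\qquad D_n=\frac1n\sum_{i=1}^n(A_i-A),$$

$$z_n=(I+D_n)(x_n-s_n),\qquad M_n=1+\max_{0\le k\le n}\|x_k\|.$$

The sequence $M_n$ is nondecreasing. Since $\|s_n\|\to0$ and $\|D_n\|\to0$,

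$$\|z_n-x_n\|=o(M_n).\tag{11}$$

By (6) and the definitions,

$$n\big[(x_n-s_n)-(x_{n-1}-s_{n-1})\big]=s_{n-1}-A_nx_{n-1},\qquad n(D_n-D_{n-1})=A_n-A-D_{n-1}.$$

The product rule for differences therefore gives

$$\begin{aligned}n(z_n-z_{n-1})&=(I+D_n)(s_{n-1}-A_nx_{n-1})+(A_n-A-D_{n-1})(x_{n-1}-s_{n-1})\\&=-Ax_{n-1}-(D_nA_n+D_{n-1})x_{n-1}+(I+A-A_n+D_n+D_{n-1})s_{n-1}.\end{aligned}$$

The two terms $\pm A_nx_{n-1}$ have cancelled, and each term after $-Ax_{n-1}$ contains one of the factors $D_n$, $D_{n-1}$, $s_{n-1}$, which tend to zero. Using (11) to replace $Ax_{n-1}$ by $Az_{n-1}$, we obtain

$$nz_n=(nI-A)z_{n-1}+r_n,\qquad\|r_n\|\le\varepsilon_n(1+\|A_n\|)M_n,\qquad\varepsilon_n\to0.\tag{12}$$

By (10) and (12), for $k>N$,

$$k\|z_k\|-(k-1)\|z_{k-1}\|\le(1-m)\|z_{k-1}\|+\|r_k\|.$$

Sum over $N<k\le n$ and divide by $n$:

$$\|z_n\|\le\frac{1-m}n\sum_{k=0}^{n-1}\|z_k\|+\frac{N\|z_N\|}n+\frac{M_n}n\sum_{k=1}^n\varepsilon_k(1+\|A_k\|).$$

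The last two terms are $o(M_n)$, by (5) and (9). By (11) and the monotonicity of $M_n$, replacing each $z_k$ by $x_k$ also costs only $o(M_n)$. Thus

$$\|x_n\|\le\frac{1-m}n\sum_{k=0}^{n-1}\|x_k\|+o(M_n).\tag{13}$$

In particular, $\|x_k\|\le(1-m/2)M_k$ for all $k$ beyond some $n_0$. Hence $M_n\le M_{n_0}+(1-m/2)M_n$, that is, $M_n\le2M_{n_0}/m$. So $\ell=\limsup\|x_n\|$ is finite and the error term in (13) tends to zero. Taking upper limits in (13) gives $\ell\le(1-m)\ell$, and therefore $\ell=0$. ∎

*Remark.* The inner product, symmetry and positivity were used only for (10). The same proof therefore covers the setting of Walk and Zsidó, where $H$ is a Banach space, (3)–(5) hold, and the complex spectrum of $A$ lies in the open right half-plane. For a large integer $N$, the operator $T=I-A/N$ then has spectral radius $\rho<1$. Choose $q$ with $\max(\rho,1-1/N)<q<1$. By the spectral radius formula, $|u|=\sup_{j\ge0}q^{-j}\|T^ju\|$ is an equivalent norm, and $|Tu|\le q|u|$. Since $nI-A=(n-N)I+NT$, inequality (10) holds in this norm with $m=N(1-q)$.
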